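\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ind}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Center-outward ranks of a finite sample characterize independence\\ on grids with repeated points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By results of Hoeffding and Yanagimoto, two continuous random variables are independent as soon as their ranks in a sample of size four are. The known consistency results for the center-outward ranks of random vectors are asymptotic, and the sample size they require depends on the alternative. We prove a finite-sample counterpart in all dimensions. Let each of the two grids consist of a fixed, affinely spanning set of points, repeated in positive limiting proportions that have no nontrivial partial sum in common. Then, for every sample size beyond a threshold that does not depend on the distribution, the two rank vectors are independent if and only if the two random vectors are. Only the marginals need to be absolutely continuous. Dependence always increases the expectation of an asymptotically negligible modification of Pearson's statistic for the table of ranks. We also obtain a randomized rank test that is fully distribution-free, strictly unbiased against every dependent law, and detects dependence between the transport cells at the root-$n$ rate. Slow refinement of the grids makes it universally consistent. Conversely, on grids in convex position with all points repeated, any rank statistic whose expectation is minimized at independence has the quadratic component of a Pearson-type statistic, up to a factor.
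\end{abstract}

\section{Introduction}

A rank test reduces the data to a finite combinatorial object. Whether dependence can disappear entirely in this reduction is a question about a fixed sample size, and consistency does not answer it. For two real variables the answer has been known for decades. This paper takes up the question for random vectors and ranks based on measure transportation.

\subsection{Ranks and independence in finite samples}

Hoeffding (1948) showed that independence of the ranks of five observations forces independence of two continuous variables, and Yanagimoto (1970) lowered the number to four. The same fact underlies the sign covariance $\tau^*$ of Bergsma and Dassios (2014) and the theory of quasirandom permutations (Kr\'al' and Pikhurko, 2013; Chan et al., 2020). The characterization by $\tau^*$ has recently been extended to all laws on $\R^2$ (Gr\"unewald and Huang, 2026; Bergsma and Dassios, 2026).

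For vectors, Shi, Hallin, Drton and Han (2022), henceforth SHDH, consider two kinds of statistics. Their generalized symmetric covariances, which extend those of Weihs et al.\ (2018), include U-statistics whose expectation vanishes only under independence. These are not distribution-free. Evaluating them at the center-outward ranks of Chernozhukov et al.\ (2017) and Hallin et al.\ (2021) makes them distribution-free; see also Shi, Drton and Han (2022) and Deb and Sen (2023). The result is no longer a U-statistic in the data, however, and it is its limit that is shown to characterize independence. This yields, for each dependent law, a sample size at which the ranks reveal the dependence. It does not yield one sample size that works for all laws.

The univariate proofs do not transfer. They use the fact that the ranks of a sample determine those of each subsample, and they reduce the problem to copulas by monotone transformations. Center-outward ranks allow neither step.

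\subsection{Desirable properties}

We look for procedures that are functions of the center-outward ranks of the whole sample and have the following properties.
\begin{enumerate}
\item[(1)] \emph{Full distribution-freeness.} The null law does not depend on the marginals.
\item[(2)] \emph{Finite-sample D-consistency.} At the given sample size, every dependent law makes the expectation of the statistic larger than its null value.
\item[(3)] \emph{Strict unbiasedness.} At the given sample size, the power exceeds the level against every dependent law (cf.\ Lehmann, 1951).
\item[(4)] \emph{Power.} The test is consistent, with a bound on its type II error.
\end{enumerate}
Properties (1)--(3) can be obtained by abandoning these ranks, for instance by coding each vector as a real number. Our question is whether the center-outward ranks themselves provide them.

\subsection{Contribution of this paper}

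The answer is positive when each grid repeats a fixed spanning set of points, in proportions that satisfy a generic condition (Assumption~\ref{asp}), and $n$ exceeds a threshold $n_0$ determined by the multiplicities. In this setting, Theorem~\ref{thm:char} shows that the law of one contingency table of ranks decides independence, with no moment, support or smoothness conditions. Theorem~\ref{thm:test} gives a randomized test with properties (1)--(4), where consistency refers to dependence between the transport cells. Corollary~\ref{cor:univ} extends consistency to all dependent laws, on grids that converge to the spherical uniform distribution.

Theorem~\ref{thm:rigid} shows that there is little freedom in the choice of statistic. On grids in convex position with all points repeated, property (2) determines its quadratic component up to a factor. In particular, rank-based distance covariance fails (2) on such grids when one of them is planar with four or more distinct points.

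The main tool is an exact formula for the law of the table under arbitrary dependence (Proposition~\ref{prop:pivot}). It has one version for each cell of the table, and this freedom lets us write the excess power as a sum of weighted squares. Our results do not cover grids of $n$ distinct points, and we do not compute $n_0$.

\paragraph{Outline of the paper.} Section~\ref{sec:ranks} defines the table of ranks. Section~\ref{sec:measure} treats dependence measures and Section~\ref{sec:test} treats tests. Proofs are in the appendix.

\paragraph{Notation.} We write $(x)_i=x(x-1)\cdots(x-i+1)$, and $|\cdot|$ for the Euclidean norm. For an integer array $B$ we use the multi-index symbols $p^B$, $B!$, $(N)_B$ and $\partial^B$. Its margins are $B_{j+}$ and $B_{+l}$, and its total is $B_{++}$. A cell $e=(j,l)$ is identified with the corresponding unit array. The class $\cP$ consists of all laws of $(X,Y)\in\R^{d_1}\times\R^{d_2}$ with absolutely continuous marginals.

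\section{Center-outward ranks and their table}\label{sec:ranks}

The first grid consists of distinct points $g_1,\dots,g_k\in\R^{d_1}$ with positive multiplicities $m_j$. The second consists of distinct points $g'_1,\dots,g'_{k'}\in\R^{d_2}$ with positive multiplicities $m'_l$. Here $k,k'\ge2$ and $\sum m_j=\sum m'_l=n$. Let $(X_i,Y_i)$, $i\le n$, be independent with law $\P\in\cP$.

\begin{definition}[Table of ranks]
Let $J$ minimize $\sum_i|X_i-g_{J(i)}|^2$ among the maps that take each value $j$ exactly $m_j$ times. Define $L$ in the same way from the $Y_i$. The \emph{center-outward ranks} of the $i$th pair are $g_{J(i)}$ and $g'_{L(i)}$, and the \emph{table of ranks} is $N_{jl}=\#\{i:J(i)=j,\ L(i)=l\}$.
\end{definition}

Both assignments are almost surely unique, and each is uniformly distributed. Under independence $N$ therefore has the hypergeometric law with margins $m,m'$, whose probabilities are proportional to $1/N!$. We denote its expectation by $\E_0$. For every $\P$, exchangeability makes $(J,L)$ uniform given $N$. Hence $J$ and $L$ are independent if and only if $N$ has its null law.

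Put $s=kk'$, $\nu=(k-1)(k'-1)$, and
\[
u_j=\frac{m_j}n,\quad v_l=\frac{m'_l}n,\quad w_{jl}=u_jv_l,\qquad
Z_e=\frac{N_e-nw_e}{\sqrt n},\qquad \chi^2=\sum_e\frac{Z_e^2}{w_e}.
\]

\begin{assumption}\label{asp}
(i) The points $g_j$ and $g'_l$ are fixed and affinely span $\R^{d_1}$ and $\R^{d_2}$.
(ii) As $n\to\infty$, $u_j\to\bar u_j>0$ and $v_l\to\bar v_l>0$.
(iii) $\sum_{j\in I}\bar u_j\ne\sum_{l\in I'}\bar v_l$ for all nonempty proper sets $I$ of rows and $I'$ of columns.
\end{assumption}

\begin{example}
Condition (iii) holds for almost all choices of proportions. For equal proportions it says that $k$ and $k'$ are coprime. For two bivariate vectors, one may take a triangle and a square.
\end{example}

Prices $\psi\in\R^k$ define the Laguerre cells
\[
V_j(\psi)=\{x:\langle x,g_j\rangle-\psi_j\ge\langle x,g_{j'}\rangle-\psi_{j'}\text{ for all }j'\},
\]
and $V'_l(\psi')$ is defined likewise. There are prices whose cells $V_j^*$ and $V_l'^*$ have marginal probabilities $u_j$ and $v_l$, and these cells are unique up to null sets (Section~\ref{app:pivot}). We measure the dependence between them by
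\[
\Delta_*(\P)=\max_{j,l}\big|\P(V_j^*\times V_l'^*)-w_{jl}\big|.
\]

\section{Rank-based dependence measures}\label{sec:measure}

\begin{theorem}[Finite-sample characterization]\label{thm:char}
Under Assumption~\ref{asp} there are $n_0$ and statistics $W_n=W_n(N)$ with the following properties.
\begin{enumerate}
\item[(i)] For all $n\ge n_0$ and $\P\in\cP$ we have $\E_\P W_n\ge\nu$, with equality if and only if $X$ and $Y$ are independent.
\item[(ii)] For every $R$, $\max\{|W_n-\chi^2|:\chi^2\le R\}\to0$.
\end{enumerate}
In particular, for all $n\ge n_0$ and $\P\in\cP$, the center-outward ranks of $X_1,\dots,X_n$ are independent of those of $Y_1,\dots,Y_n$ if and only if $X$ and $Y$ are independent.
\end{theorem}

Thus $\E_\P W_n-\nu$ is an I- and D-consistent measure in the terminology of SHDH, and it has an exactly unbiased, fully distribution-free estimator. By (ii), $W_n-\chi^2=o_\P(1)$ under the null hypothesis and contiguous alternatives.

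\begin{remark}
The table has a fixed number of cells, and many dependent laws have $\Delta_*(\P)=0$. Part (i) applies to these laws too. The empirical cells fluctuate, and the proof shows that the contributions of their possible positions cannot cancel.
\end{remark}

The next result explains why Pearson's statistic appears. Let
\[
Q=\sum_{j,l}\frac{N_{jl}(N_{jl}-1)}{(m_j-1)(m'_l-1)}.
\]
This is the version of $1+\chi^2/n=\sum N_{jl}^2/(m_jm'_l)$ that counts only pairs of distinct observations.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that every point of each grid is an extreme point of that grid's convex hull, and that all multiplicities are at least two. Let $W=W(N)$ satisfy $\E_\P W\ge\E_0W$ for all absolutely continuous $\P$. Then there is $\lambda\in\R$ such that, under the null law, $W-\lambda Q$ is uncorrelated with every polynomial in $N$ of degree at most two.
\end{theorem}

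\begin{corollary}\label{cor:dcov}
Let the grids be as in Theorem~\ref{thm:rigid}, with $d_1=2$ and $k\ge4$. Then the distance covariance U-statistic of the center-outward ranks has negative expectation under some dependent law.
\end{corollary}

\section{Unbiased rank-based tests of independence}\label{sec:test}

\subsection{Exact representation}

Treat $p=(p_e)$, $q=(q_j)$ and $q'=(q'_l)$ as free variables in $[0,1]$, and write $\partial_e=\partial/\partial p_e$. Call $(p,q,q')$ \emph{coherent} if $p$ is a probability table with margins $q,q'$. Each pair of prices produces a coherent point, with $p_{jl}=\P(V_j(\psi)\times V'_l(\psi'))$. Define
\[
\Delta_{jl}=p_{jl}-q_jq'_l,\qquad \Phi(p)=\sum_N\frac{n!}{N!}p^N,
\]
where the sum runs over the tables with margins $m,m'$. The symbol $D^\sigma$ denotes a product, possibly empty, of at most $k+k'$ factors. Each factor is attached to a cell $(j,l)$ and has one of the forms
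\begin{equation}\label{eq:factors}
\partial_{jl},\qquad \partial_{jl}+\partial/\partial q_j,\qquad \partial_{jl}+\partial/\partial q'_l .
\end{equation}

A monomial $p^Aq^rq'^{r'}$ describes the following experiment. Take independent draws from $\P$, of which $A_{jl}$ carry both the row label $j$ and the column label $l$, $r_j$ carry only the row label $j$, and $r'_l$ carry only the column label $l$. Assume that every row and every column is used. Let $\cI[p^Aq^rq'^{r'}]$ be the probability that the row labels are an optimal assignment of the corresponding $X$'s and the column labels are an optimal assignment of the corresponding $Y$'s, each for its own multiplicities. Extend $\cI$ linearly. A given table $N$ then has probability $\cI[n!p^N/N!]$, and $\cI[\Phi]=1$.

\begin{proposition}[Pivot formula]\label{prop:pivot}
Let $\P\in\cP$ and choose a cell $o=(j_0,l_0)$, the \emph{root}. There are finitely many operators $D^\sigma$, $\sigma\in\Sigma_o$, none of which involves $p_o$, $q_{j_0}$ or $q'_{l_0}$, and finite positive measures $\rho_{o,\sigma}$ on the coherent points produced by prices, such that
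\begin{equation}\label{eq:pivot}
\cI[\Theta]=\sum_{\sigma\in\Sigma_o}\int D^\sigma\Theta\,d\rho_{o,\sigma}.
\end{equation}
The $(q,q')$-marginal of $\sum_\sigma\rho_{o,\sigma}$ dominates Lebesgue measure on the product of the two simplices. The right side of \eqref{eq:pivot} is also independent of the root when $\Theta$ is the product of $\Phi$ and a smooth function on the cube.
\end{proposition}

The proof conditions on the observations that determine the extreme dual prices of the assignment problem (Shapley and Shubik, 1971). They play the role of order statistics. For a single sample, the resulting partition is used by Ndiaye (2025), and the Dirichlet law of its masses is proved by Xu (2026). Our statement about Lebesgue measure is a form of that result.

\subsection{Unbiasedness and power}

\begin{theorem}[Strict unbiasedness]\label{thm:test}
Let Assumption~\ref{asp} hold, and let $\alpha,\epsilon\in(0,1)$. There are $\delta\in(0,\epsilon)$, constants $n_0$ and $C$, and tests $\phi_n=\phi_n(N)\in[0,1]$ such that, for all $n\ge n_0$ and $\P\in\cP$:
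\begin{enumerate}
\item[(i)] $\E_\P\phi_n=\alpha$ if $X$ and $Y$ are independent, and $\E_\P\phi_n>\alpha$ otherwise;
\item[(ii)] $\big|\phi_n-\min\{1,\alpha+\delta(\chi^2-\nu)/2\}\big|\le\epsilon\delta\,\ind(\chi^2\le1)$;
\item[(iii)] $\E_\P\phi_n\ge1-C/\{n\Delta_*(\P)^2\}$.
\end{enumerate}
\end{theorem}

The correction in (ii) is found from a linear system of at most $2^s$ equations; see \eqref{eq:test} and \eqref{eq:moment}. It depends on the grids only through the multiplicities.

The idea behind (i) is that $\Delta_o^2$ commutes with every operator in the formula rooted at $o$. We find a polynomial $G$ with $\cI[G]=\E_\P\phi_n-\alpha$ and split it into terms that are divisible by $\Delta_o^2$, one for each cell. Each term is then evaluated from its own root. The splitting requires all multilinear terms in $\Delta$ to be absent from $G$. We remove them by an identity obtained from differentiating the null law with respect to the sample size.

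\begin{corollary}[Universal consistency]\label{cor:univ}
For all $d_1,d_2\ge1$ and $\alpha\in(0,1)$ there are grids with repeated points, whose empirical measures converge weakly to the spherical uniform distributions, and randomized tests based on their center-outward ranks, with the following properties. For all $n$ beyond a threshold that does not depend on $\P$, the tests satisfy Theorem~\ref{thm:test}(i). Their power tends to one against every dependent $\P\in\cP$.
\end{corollary}

\section{Conclusion}

On grids satisfying Assumption~\ref{asp}, center-outward ranks share the finite-sample property of univariate ranks discovered by Hoeffding: from some sample size on, no dependent law can imitate independence. We do not know whether condition (iii) is necessary. Nor do we know whether $Q$ itself has property (2) in general. It does for two real variables split at their medians with $n=4$, where it is an affine function of the kernel of $\tau^*$.

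\appendix
\section{Proofs}

We prove Proposition~\ref{prop:pivot} first, then Theorem~\ref{thm:test} and its consequences, and finally Theorem~\ref{thm:rigid}.

\subsection{Proof of Proposition~\ref{prop:pivot}}\label{app:pivot}

\textbf{Step I: one vector.} Consider points with row labels, every row being used. By linear programming duality, the labels are optimal if and only if the system
\[
\psi_j\le\psi_{j'}+\langle x,g_j-g_{j'}\rangle\qquad(x\text{ labelled }j,\ j'\ne j)
\]
is solvable. Regard each inequality as an arc from $j$ to $j'$ of length $\langle x,g_j-g_{j'}\rangle$. If the system is solvable, its largest solution with $\psi_{j_0}=0$ is the vector of shortest-path distances to $j_0$.

Choose one point, a \emph{pivot}, in each row $j\ne j_0$. Call the pivots \emph{admissible} if their own inequalities are solvable, and let $\psi^*$ be the largest solution with $\psi^*_{j_0}=0$. The labels are optimal if and only if, for some choice, the pivots are admissible and every other point lies in the cell $V_j(\psi^*)$ of its label. Sufficiency is clear. For necessity, take the points that carry a shortest-path tree.

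For any successful choice, $\psi^*$ is the largest solution of the full system. Two successful choices that differ in row $j$ would therefore give two simple paths from $j$ to $j_0$ of equal length, starting with different points. The first point of one path does not occur in the other, so this has probability zero.

\textbf{Step II: two vectors.} The event defining $\cI[p^Aq^rq'^{r'}]$ is thus, almost surely, a disjoint union over the choices of row pivots and column pivots. The draws that are pivots of both kinds define a partial matching between the non-root rows and the non-root columns.

Fix this matching. Take one draw from $\P$ for each matched pair, each unmatched non-root row and each unmatched non-root column. Restrict to the event that both sets of pivots are admissible. The draws then determine $\psi^*$, $\psi'^*$ and a coherent point. The pivot of an unmatched row $j$ has its $Y$ in some $V'_l(\psi'^*)$, and we attach the cell $(j,l)$ to it. Unmatched columns are treated symmetrically. Let $\sigma$ record the matching and these cells, and let $\rho_{o,\sigma}$ be the law of the coherent point restricted to the corresponding event.

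Given the pivots, the remaining draws are independent and satisfy their constraints with probabilities $p_e$, $q_j$ or $q'_l$. A double pivot is chosen among the draws labelled $(j,l)$. An unmatched row pivot attached to $(j,l)$ is chosen among those labelled $(j,l)$ or only $j$, and similarly for columns. The product of the respective factors \eqref{eq:factors} counts these choices of distinct draws. This proves \eqref{eq:pivot}, and no factor involves a root variable.

\textbf{Step III: the remaining claims.} For the empty matching, summing over the attached cells gives a product measure for $(q,q')$. Let $\rho$ be its first factor. Step I gives
\[
\int\Big(\prod_{j\ne j_0}\frac{\partial}{\partial q_j}\Big)q^r\,d\rho=\frac{r!}{(\sum_jr_j)!}\qquad\text{whenever all }r_j\ge1 .
\]
By Dirichlet's integral, $q_{j_0}\,d\rho$ and $q_{j_0}\,dq$ have the same moments, so $\rho$ dominates Lebesgue measure. Root independence holds for $\Phi$ times a polynomial. It extends to $\Phi$ times a smooth function by polynomial approximation in $C^{k+k'}$. \qed

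\begin{lemma}\label{lem:flow}
Let $\mu$ be a finite measure. Suppose that, $\mu$-almost everywhere, $\lambda(x)$ is the only index with $x\in V_{\lambda(x)}(\psi)$, and that $x\in V_{\tilde\lambda(x)}(\tilde\psi)$. Then
$\mu(\lambda\ne\tilde\lambda)\le k\sum_j|\mu(\lambda=j)-\mu(\tilde\lambda=j)|$.
\end{lemma}

\begin{proof}
A label can only change to an index with a strictly smaller value of $\tilde\psi-\psi$. For each upper level set $I$ of $\tilde\psi-\psi$ we thus have $\{\tilde\lambda\in I\}\subset\{\lambda\in I\}$, and the measure of the difference is at most the displayed sum. At most $k$ such differences cover $\{\lambda\ne\tilde\lambda\}$.
\end{proof}

Consequently $p$ is a Lipschitz function of $(q,q')$ on the points produced by prices. These pairs $(q,q')$ are dense by Proposition~\ref{prop:pivot}, so $p$ extends continuously to the product of the closed simplices. The masses are continuous in the prices, and the prices are bounded modulo constants when the masses are bounded below. This gives the existence of the cells $V^*_j$ and $V_l'^*$. Their uniqueness follows from the lemma.

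\subsection{Auxiliary results for Theorem~\ref{thm:test}}

In this and the next subsection Assumption~\ref{asp} holds and $n$ is large. No constant depends on $n$, on $(p,q,q')$ or on $\P$.

\subsubsection{Derivatives of $\Phi$}

For an integer array $B$ and $p\ge0$, let $\cZ(B)=\sum p^N/N!$, summed over the nonnegative integer tables $N$ for which $N+B$ has margins $m,m'$. Thus $\partial^B\Phi=n!\cZ(B)$ for $B\ge0$. If $\cZ(B)>0$, let $\P_B$ be the law proportional to the summands.

\begin{lemma}\label{lem:ratio}
Let $B$ range over a fixed finite set. If $\Phi(p)=0$, then all $\cZ(B)$ vanish. If $\Phi(p)>0$, there is a matrix $\zeta$ of rank one with positive entries such that
\[
n!\cZ(B)=\Phi\,\zeta^B\{1+O(1/n)\},\qquad \E_BN_e=p_e\zeta_e+O(1),\qquad \mathrm{Var}_BN_e=O(n).
\]
Every row and every column contains a cell with $p_e\zeta_e\ge\gamma n$, for a constant $\gamma>0$.
\end{lemma}

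\begin{proof}
We enlarge the finite set of arrays as needed. Regard cells as edges of the complete bipartite graph on rows and columns. By Assumption~\ref{asp}(ii) and (iii), there is $\gamma>0$ such that, in any nonnegative real table with margins within $O(1)$ of $m,m'$, the entries of size at least $\gamma n$ contain a spanning tree. Otherwise, the row total and the column total of a connected component would differ by at most $s\gamma n+O(1)$.

A bounded change of margins can be realized by a bounded integer change along a spanning tree. Applying this to a table of positive weight shows that the $\cZ(B)$ are either all zero or all positive. Assume the latter.

Let $N\sim\P_B$ and $N'\sim\P_{B'}$ be independent. For an oriented simple cycle, written as an array $\Gamma$ with entries $0,\pm1$ and zero margins, put $\kappa_\Gamma=\min_{\Gamma_e\ne0}\Gamma_e(N_e-N'_e)$. The flow $N-N'$ has bounded divergence, so it decomposes without cancellation into $O(1)$ unit paths and simple cycles. Hence $|N-N'|\le C\{1+\sum_\Gamma(\kappa_\Gamma)_+\}$.

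For $i\ge2$, the map $(N,N')\mapsto(N-\Gamma,N'+\Gamma)$ injects $\{\kappa_\Gamma=i\}$ into $\{\kappa_\Gamma=i-2\}$. It multiplies probabilities by
\[
\prod_{\Gamma_e=1}\frac{N_e}{N'_e+1}\prod_{\Gamma_e=-1}\frac{N'_e}{N_e+1}\ge1+\frac{i-1}{2n}.
\]
So $P_i=\Pr(\kappa_\Gamma=i)$ satisfies $(i-1)P_i\le2n(P_{i-2}-P_i)$. Multiplying by $i$ and summing gives $\sum_{i\ge2}i(i-1)P_i\le6n$. Thus $\E|N-N'|^2=O(n)$. All variances are therefore $O(n)$, and the means for different $B$ differ by $O(\sqrt n)$.

Take a spanning tree of cells whose means for $B=0$ are at least $\gamma n$. We have $\E_BN_e=p_e\cZ(B+e)/\cZ(B)$ for every $e$. For $e,e'$ in the tree,
\[
\frac{\cZ(B+e+e')\cZ(B)}{\cZ(B+e)\cZ(B+e')}=\frac{\E_B[N_e\{N_{e'}-\ind(e=e')\}]}{\E_BN_e\;\E_BN_{e'}}=1+O(1/n).
\]
Let $\zeta$ be the rank-one matrix with $\zeta_e=\cZ(e)/\cZ(0)$ on the tree. Then $\cZ(B)=\cZ(0)\zeta^B\{1+O(1/n)\}$ for bounded $B$ supported on the tree. Both $\cZ(B)$ and $\zeta^B$ depend only on the margins of $B$, so this holds for all bounded $B$. The statements about the means follow.
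\end{proof}

\subsubsection{A polynomial annihilated by $\cI$}

Let $\mathsf A_j=\sum_lq_jq'_l\partial_{jl}$, $\mathsf B_l=\sum_jq_jq'_l\partial_{jl}$ and $\mathsf C=\sum_j\mathsf A_j$. For formal variables $a_j,b_l,c$ define
\[
[a_j^i]=\frac{\mathsf A_j^i\Phi}{(m_j)_i},\qquad[b_l^i]=\frac{\mathsf B_l^i\Phi}{(m'_l)_i},\qquad[c^i]=\frac{\mathsf C^i\Phi}{(n)_i},
\]
and extend the bracket linearly. Each of these polynomials has $\cI$-value one. Indeed, consider a sample whose first $i$ pairs come from the product of the marginals and whose other pairs come from $\P$. By the definition of $\cI$, the number $\cI[\mathsf A_j^i\Phi]/(n)_i$ is the probability that the first $i$ pairs fall in row $j$. The $X$'s are still independent and identically distributed, so this probability is $(m_j)_i/(n)_i$. The other two cases are the same.

Put $\ell(x)=\sum_{i=1}^s(1-x)^i/i$, a Taylor polynomial of $-\log x$, and
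\[
U=\sum_j\{u_j\ell(a_j)+K(1-a_j)^{2s}\}+\sum_l\{v_l\ell(b_l)+K(1-b_l)^{2s}\}-\ell(c)-(1-c).
\]
Then $\cI$ annihilates $[U]$ for every $\P$. For real arguments with $\sum u_ja_j=\sum v_lb_l=c$, the linear terms of $U$ cancel. By Jensen's inequality its quadratic part is at least $\frac14\{\sum u_j(1-a_j)^2+\sum v_l(1-b_l)^2\}$. We can thus fix $K$ and $\kappa>0$ such that, for these arguments,
\begin{equation}\label{eq:U}
U\ge\kappa(t^2+t^{2s}),\qquad t=|a-1|+|b-1|.
\end{equation}

Where $q,q'>0$, put $h_{jl}=\Delta_{jl}/(q_jq'_l)$ and $z=\sqrt n\,h$. With $\Phi_0=\Phi(qq'^\top)$,
\begin{equation}\label{eq:series}
\frac{\Phi}{\Phi_0}=\E_0(1+h)^N=\sum_T\mathsf m(T)\frac{h^T}{T!},\qquad
\mathsf m(T)=\E_0(N)_T=\frac{\prod_j(m_j)_{T_{j+}}\prod_l(m'_l)_{T_{+l}}}{(n)_{T_{++}}}.
\end{equation}
Write $\equiv$ for equality of power series modulo the ideal generated by the $z_e^2$.

For a polynomial $f$ on real tables of degree at most $s$ and a positive integer $\lambda$, consider $\E f(N^{(\lambda)}/\lambda)$, where $N^{(\lambda)}$ has the null law with margins $\lambda m,\lambda m'$. By the formula for $\mathsf m(T)$, this is a rational function of $\lambda$ without poles on $[1,\infty)$. Let $\Lambda_n(f)$ be its derivative at $\lambda=1$. If $f$ vanishes on all real tables with margins $m,m'$, then the rational function is zero, and $\Lambda_n(f)=0$.

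Let $\mathcal L$ be the space of arrays with zero margins, and let $\mathcal F$ be the space of restrictions to $\mathcal L$ of multilinear polynomials, constants included. We have shown that $f\mapsto\Lambda_n(f(Z))$ is a well-defined linear functional on $\mathcal F$.

Write $\|z\|^2=\sum\bar u_j\bar v_lz_{jl}^2$. Let $\Pi$ be the orthogonal projection, for this norm, whose kernel consists of the sums of a function of $j$ and a function of $l$. By the classical limit theorem for hypergeometric tables, $Z$ converges under the null law to a centered nondegenerate Gaussian vector on $\mathcal L$ with $\mathrm{Var}\langle z,Z\rangle=\|\Pi z\|^2$. We write $\E_\infty$ for expectation under this limit, where $\chi^2$ has $\nu$ degrees of freedom.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
\item[(i)] $n[U]/\Phi_0\equiv\Lambda_n\big(\prod_e(1+h_eN_e)\big)$.
\item[(ii)] Locally uniformly in complex $z$, $\ n[U]/\Phi\to(\|z\|^2-\|\Pi z\|^2)/2$.
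\item[(iii)] For $f\in\mathcal F$, $\ \Lambda_n(f(Z))\to-\E_\infty[(\chi^2-\nu)f(Z)]/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\mathsf A_j=\sum_l\partial/\partial h_{jl}$ and $\sum_l\mathsf m(T+(j,l))=(m_j-T_{j+})\mathsf m(T)$. So $[a_j^i]$ is obtained by multiplying the $T$th term of \eqref{eq:series} by $(m_j-T_{j+})_i/(m_j)_i$. By inclusion and exclusion, the multiplier for $[(1-a_j)^i]$ is $(T_{j+})_i/(m_j)_i$. Equivalently,
\begin{equation}\label{eq:euler}
[(1-a_j)^i]=\frac{(\vartheta_j)_i\Phi}{(m_j)_i},\qquad\vartheta_j=\sum_lz_{jl}\frac{\partial}{\partial z_{jl}},
\end{equation}
and similarly for $b_l$ and $c$. For integers $0\le r\le m$,
\[
\sum_{i=1}^r\frac{(r)_i}{i\,(m)_i}=\sum_{i=0}^{r-1}\frac1{m-i}.
\]
This follows by induction from $\sum_{i\ge1}(r)_{i-1}(m-r)/(m)_i=1$, valid for $r<m$, which sums the law of the first unmarked draw from $m$ items of which $r$ are marked. For $T$ with entries in $\{0,1\}$, the terms containing $K$ contribute nothing, and the coefficient of $h^T$ in $n[U]/\Phi_0$ is
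\[
\mathsf m(T)\Big\{\sum_j\sum_{i<T_{j+}}\frac{m_j}{m_j-i}+\sum_l\sum_{i<T_{+l}}\frac{m'_l}{m'_l-i}-\sum_{i<T_{++}}\frac{n}{n-i}-T_{++}\Big\},
\]
where the inner sums start at $i=0$. Logarithmic differentiation in $\lambda$ identifies this with $\Lambda_n(N^T)$. (Similar harmonic sums replace logarithms in the mutual information estimator of Kraskov et al., 2004.)

(ii) Each $N_e$ is hypergeometric, so $\E_0e^{xZ_e}\le e^{x^2/8}$ for real $x$ (Hoeffding, 1963). Hence, locally uniformly in complex $z$,
\begin{equation}\label{eq:M}
M_n(z):=e^{-\sqrt n\sum w_ez_e}\,\Phi/\Phi_0\to M(z):=e^{(\|\Pi z\|^2-\|z\|^2)/2}.
\end{equation}
By \eqref{eq:euler} the linear terms of $U$ contribute exactly zero to $[U]$. Conjugation by the exponential in \eqref{eq:M} replaces $\vartheta_j$ by $\vartheta_j+\sqrt n\,u_jz_{j\cdot}$, where dots denote averages with weights $u,v$. Thus $[(1-a_j)^i]/\Phi=n^{-i/2}\{z_{j\cdot}^i+o(1)\}$, and similarly for $b_l$ and $c$. Only the quadratic terms survive in $n[U]/\Phi$. They give $\frac12(\sum u_jz_{j\cdot}^2+\sum v_lz_{\cdot l}^2-z_{\cdot\cdot}^2)$, which has the stated limit.

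(iii) Multiplying the right side of (i) by $e^{-\sqrt n\sum w_ez_e}$ gives $\Lambda_n(\prod_e(1+z_eZ_e))$ modulo the ideal. The left side, multiplied in the same way, converges to
\[
\tfrac12(\|z\|^2-\|\Pi z\|^2)M(z)\equiv-\tfrac12\|\Pi z\|^2e^{\|\Pi z\|^2/2}=-\tfrac12\E_\infty\big[(\chi^2-\nu)e^{\langle z,Z\rangle}\big].
\]
Comparing multilinear coefficients proves the claim.
\end{proof}

\subsubsection{Estimates valid at all coherent points}

On $\Omega=\{\Phi>0\}$ define, for $e=(j,l)$,
\[
y_e=\frac{\Delta_e\,\partial_e\Phi}{nw_e\Phi},\qquad x_e=\frac{q_jq'_l\zeta_e}{nw_e},\qquad\pi_e=\frac{p_e\zeta_e}{nw_e}.
\]
From now on $U$ and $t$ are evaluated at $a_j=\sum_lv_lx_{jl}$, $b_l=\sum_ju_jx_{jl}$ and $c=\sum w_ex_e$. The quantities built from $\zeta$ serve only as bounds and are never differentiated. At a coherent point of $\Omega$ we have $q,q'>0$, and Lemma~\ref{lem:ratio} gives
\begin{equation}\label{eq:rel}
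x_{jl}=a_jb_l/c,\qquad h_e=\pi_e/x_e-1,\qquad y_e=(\pi_e-x_e)\{1+O(1/n)\}.
\end{equation}
Let $\zeta^\sigma$ be the product of $\zeta_e$ over the cells attached to the factors of $D^\sigma$.

\begin{lemma}\label{lem:est}
At coherent points of $\Omega$,
\[
D^\sigma[U]=\Phi\zeta^\sigma\{U+O((1+U)/n)\}.
\]
If $\sigma$ is nonempty, then also
$D^\sigma(\partial_e\Phi/\Phi)=O(\zeta_e\zeta^\sigma/n)$ and $D^\sigma y_e=O((1+c)\zeta^\sigma/n)$.
\end{lemma}

\begin{proof}
Given $l$, choose $j^*$ with $q_{j^*}\zeta_{j^*l}\ge p_{j^*l}\zeta_{j^*l}\ge\gamma n$. Since $\zeta$ has rank one and $\sum q_jq'_l\zeta_{jl}=nc$,
\[
\frac{q'_{l'}\zeta_{jl'}}{\zeta_{jl}}=\frac{q_{j^*}q'_{l'}\zeta_{j^*l'}}{q_{j^*}\zeta_{j^*l}}\le\frac c\gamma\qquad\text{for all }j,l,l'.
\]
The same holds with rows and columns exchanged. Choosing $l'$ with $p_{jl'}\zeta_{jl'}\ge\gamma n$ also gives $1/\zeta_{jl}\le c/(\gamma^2n)$.

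Consider an expression $q_jq'_l\zeta_{jl}/n$, which is at most $c$. If a factor attached to $(j,l_1)$ removes $q_j$, what remains is $O(c\zeta_{jl_1}/n)$. The removal of $q'_l$ by a factor attached to $(j_1,l)$ is symmetric. If both are removed, what remains is
\[
\frac{\zeta_{jl}}n=\frac{\zeta_{jl_1}\zeta_{j_1l}}{n\zeta_{j_1l_1}}=O(c\,\zeta_{jl_1}\zeta_{j_1l}/n^2).
\]
Expand $D^\sigma[a_j^i]$ by Leibniz's rule and apply Lemma~\ref{lem:ratio}. The terms in which all derivatives fall on $\Phi$ sum to $\Phi\zeta^\sigma a_j^i\{1+O(1/n)\}$. By the bounds above, every other term is $O(\Phi\zeta^\sigma c^i/n)$. The same argument applies to $b_l$ and $c$. Since $(1+c)^{2s}=O(1+U)$ by \eqref{eq:U}, the first claim follows.

For nonempty $\sigma$, the function $D^\sigma(\partial_e\Phi/\Phi)$ is an integer combination of products of ratios $\partial^B\Phi/\Phi$. Each product equals $\zeta_e\zeta^\sigma\{1+O(1/n)\}$. The coefficients sum to zero, as one sees on replacing $\Phi$ by an exponential. This is the second claim. The third follows from it by Leibniz's rule, the bounds above and $p_e\zeta_e=O(n)$.
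\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}

We choose $\delta$ first, then radii $r_0$ and $R$, and finally $n_0$.

\textbf{Step I: the test.} Let
\begin{equation}\label{eq:test}
\phi_n=\min\{1,\alpha+\delta(\chi^2-\nu)/2\}+(1-\chi^2)_+f_n(Z),
\end{equation}
where $f_n\in\mathcal F$ is determined by
\begin{equation}\label{eq:moment}
\E_0[(\phi_n-\alpha)f(Z)]+\delta\Lambda_n(f(Z))=0\qquad\text{for all }f\in\mathcal F.
\end{equation}
The bilinear form $\E_0[(1-\chi^2)_+f\tilde f]$ on $\mathcal F$ has a positive definite limit. So $f_n$ exists for large $n$. By Lemma~\ref{lem:scale}(iii), it converges to the solution $f_\infty$ of
\[
\E_\infty[(1-\chi^2)_+f_\infty f]=\E_\infty[\{\alpha+\delta(\chi^2-\nu)/2-1\}_+f],\qquad f\in\mathcal F.
\]
The right side is $o(\delta)$ as $\delta\to0$, hence so is $f_\infty$. For small $\delta$ and large $n$, part (ii) therefore holds and $\phi_n\in[0,1]$. Taking $f=1$ in \eqref{eq:moment} shows that the size is exactly $\alpha$. Note also that $\phi_n=1$ when $\chi^2\ge\nu+2/\delta$.

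Define
\[
G=\sum_N\{\phi_n(N)-\alpha\}\frac{n!}{N!}p^N+\delta n[U],\qquad\text{so that}\qquad\cI[G]=\E_\P\phi_n-\alpha .
\]

\textbf{Step II: local behavior of $G$.} The ratio $H_n=G/\Phi$ is a function of $z$. By \eqref{eq:M} it is analytic on any fixed polydisc for large $n$. Since $(1+h)^N\equiv\prod(1+h_eN_e)$, equation \eqref{eq:moment} and Lemma~\ref{lem:scale}(i) give $H_n\equiv0$. Moreover $H_n$ converges locally uniformly to
\[
H(z)=\beta(z)-\alpha+\frac\delta2(\|z\|^2-\|\Pi z\|^2),\qquad
\beta(z)=\frac{\E_\infty[\phi_\infty e^{\langle z,Z\rangle}]}{\E_\infty e^{\langle z,Z\rangle}},
\]
where $\phi_\infty$ is \eqref{eq:test} with $f_\infty$ in place of $f_n$.

The function $\beta$ depends only on $\Pi z$. Under the tilted law, $\chi^2$ is noncentral with mean $\nu+\|\Pi z\|^2$. Also, $\phi_\infty-\alpha-\delta(\chi^2-\nu)/2$ has $L^2$ norm $o(\delta)$. Hence $\beta-\alpha-\delta\|\Pi z\|^2/2$ has second derivatives $o(\delta)$ for real $z$ with $\|\Pi z\|\le1$. Its value and gradient vanish at zero because $H\equiv0$. It follows that $\beta-\alpha=\{\delta/2+o(\delta)\}\|\Pi z\|^2$ there. For $\|\Pi z\|\ge1$, stochastic monotonicity of the noncentral $\chi^2$ laws gives $\beta-\alpha\ge\delta/2-o(\delta)$. Thus, for small $\delta$,
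\begin{equation}\label{eq:H}
H(z)\ge\tfrac\delta4\min(1,\|z\|^2)\qquad\text{for real }z.
\end{equation}

Order the cells, and assign each monomial of $H_n$ to the first cell whose exponent is at least two. This gives $H_n=\sum_oz_o^2\omega_{o,n}$, where the analytic functions $\omega_{o,n}$ converge locally uniformly. By \eqref{eq:H} their limits are positive at zero. Choose $r_0\in(0,1/2)$ such that, for large $n$, they are bounded below by a positive constant for real $z$ with $|z|\le2r_0$.

\textbf{Step III: splitting among the roots.} Let $\eta(z)\in[0,1]$ be smooth, equal to one for $|z|\le r_0$ and to zero for $|z|\ge2r_0$. Set $\eta=0$ where $z$ is undefined. On $\Omega$ put
\[
G_o=\eta\,\Phi\,z_o^2\omega_{o,n}+(1-\eta)\,G\,\frac{y_o^2}{|y|^2},\qquad\text{so that}\qquad\sum_oG_o=G.
\]
These functions are smooth on $\Omega$. Indeed, all $\partial_e\Phi$ are positive there, so $y=0$ implies $\Delta=0$, and then $\eta=1$ nearby. If some $q_j$ or $q'_l$ vanishes at a point of $\Omega$, the corresponding row or column of $p$ still has a positive entry, so $\eta=0$ nearby.

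We claim that, for large $n$, at every coherent point of $\Omega$ and for every $\sigma\in\Sigma_o$,
\begin{equation}\label{eq:claim}
D^\sigma G_o=\Delta_o^2\times(\text{a strictly positive number}).
\end{equation}

\textbf{Step IV: proof of \eqref{eq:claim} for $|z|>R$.} Here $R>1$, so $\eta=0$. For any $\sigma$, let $B$ be the sum of its cells, and put $\phi^\sigma=\E_B\phi_n(N+B)$. Lemmas~\ref{lem:ratio} and \ref{lem:est} give
\[
\frac{D^\sigma G}{\Phi\zeta^\sigma}=\phi^\sigma-\alpha+\delta nU+O\{\delta(1+U)+1/n\},
\]
with a constant independent of $\delta$ and $R$. By \eqref{eq:rel}, $|h|\le C\max(|\pi-1|,t)$ whenever this maximum is small. Hence $\max(|\pi-1|,t)\ge R/(C\sqrt n)$ for large $n$.

Take $R$ large in terms of $\delta$. If $|\pi-1|\ge R/(C\sqrt n)$, the mean and variance bounds of Lemma~\ref{lem:ratio} and Chebyshev's inequality give $\phi^\sigma\ge(1+\alpha)/2$. Otherwise \eqref{eq:U} gives $\delta nU\ge4$. In both cases, provided $\delta$ was chosen small enough,
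\begin{equation}\label{eq:outer}
C^{-1}(1+\delta nU)\le\frac{D^\sigma G}{\Phi\zeta^\sigma}\le C(1+\delta nU)
\end{equation}
for all $\sigma$, including the empty one.

Next we bound $|y|$ from below. The weighted row and column averages of $\pi$ are $1+O(1/n)$, so $t\le C(|\pi-x|+1/n)$. If $|\pi-x|$ is below a small constant, \eqref{eq:rel} gives $x_e\ge1/2$ and $|h|\le2|\pi-x|$. In all cases, therefore, $|\pi-x|\ge1/(2\sqrt n)$. Consequently
\[
1+c\le C(1+|\pi-x|)\le C'\sqrt n\,|y|.
\]
Write $G_o=\Delta_o^2GS$ with $S=\{\partial_o\Phi/(nw_o\Phi)\}^2/|y|^2>0$. The last bound and Lemma~\ref{lem:est} give $D^\sigma S=O(S\zeta^\sigma/\sqrt n)$ for nonempty $\sigma$. The operators of $\Sigma_o$ commute with $\Delta_o^2$, so Leibniz's rule and \eqref{eq:outer} yield
\[
D^\sigma G_o=\Delta_o^2\,S\,(D^\sigma G)\{1+O(n^{-1/2})\}.
\]
This proves \eqref{eq:claim} in the outer region.

\textbf{Step V: proof of \eqref{eq:claim} for $|z|\le R$.} By \eqref{eq:M}, $y_e=\hat x_ez_e/\sqrt n$, where
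\[
\hat x_e=1+\frac1{\sqrt n\,w_e}\frac{\partial\log M_n}{\partial z_e}
\]
converges to one in $C^\infty$ on bounded sets. In particular $\zeta_{jl}$ is of exact order $n/(q_jq'_l)$. We have
\[
G_o=z_o^2\,\Phi\,\Psi_n(z),\qquad\Psi_n=\eta\,\omega_{o,n}+(1-\eta)\frac{H_n\hat x_o^2}{\sum_e\hat x_e^2z_e^2}.
\]
By Step II, $\Psi_n$ is bounded below by a positive constant on $|z|\le R$, and its derivatives are bounded there, uniformly in large $n$. Recall that $z_{jl}=\sqrt n\{p_{jl}/(q_jq'_l)-1\}$ and $q_j,q'_l\le1$. In the chain rule, each factor of $D^\sigma$ attached to $(j,l)$ thus costs at most $O(\sqrt n/(q_jq'_l))$. Hence $D^\sigma\Psi_n=O(\zeta^\sigma/\sqrt n)$ for nonempty $\sigma$. For $\sigma\in\Sigma_o$ we obtain
\[
D^\sigma G_o=z_o^2\,\Phi\zeta^\sigma\{\Psi_n+O(n^{-1/2})\},
\]
which completes the proof of \eqref{eq:claim}.

\textbf{Step VI: unbiasedness.} Fix a large $n$. Let $\eta_1$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. For $\varepsilon>0$, the function $G_o\eta_1(\Phi/\varepsilon)$, extended by zero, is $\Phi$ times a smooth function on the cube. Apply \eqref{eq:pivot} to $G\eta_1(\Phi/\varepsilon)$ with a fixed root, and change the root of the $o$th summand to $o$.

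Now let $\varepsilon\to0$. On $\Omega$ we have $D^\sigma\eta_1(\Phi/\varepsilon)=O(\zeta^\sigma)$ uniformly in $\varepsilon$. By Lemma~\ref{lem:est} and Steps IV and V, the derivatives of $G$ and $G_o$ that occur are at most $C_n\Phi\zeta^\sigma(1+c)^{2s}$ in absolute value. This is bounded, because $\Phi\zeta^B\le2\partial^B\Phi$. Outside $\Omega$, all $D^\sigma G$ vanish by Lemma~\ref{lem:ratio}. Dominated convergence and \eqref{eq:claim} give
\begin{equation}\label{eq:sos}
\E_\P\phi_n-\alpha=\sum_o\sum_{\sigma\in\Sigma_o}\int_\Omega D^\sigma G_o\,d\rho_{o,\sigma}\ \ge\ 0 .
\end{equation}

\textbf{Step VII: strictness.} Suppose that \eqref{eq:sos} is an equality. Regard $p$ as a continuous function of $(q,q')$, as after Lemma~\ref{lem:flow}, and let $\mathcal O=\{(q,q'):\Phi(p)>0\}$. This is an open subset of the interior of the product of simplices. It is nonempty, because $\cI[\Phi]=1$ and $D^\sigma\Phi=0$ outside $\Omega$.

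By \eqref{eq:claim} and Proposition~\ref{prop:pivot}, each $\Delta_o$ vanishes almost everywhere on $\mathcal O$, hence everywhere on it. At an interior limit point of $\mathcal O$ we then have $p=qq'^\top>0$, so that point belongs to $\mathcal O$. By connectedness $\mathcal O$ is the whole interior, and by continuity $\Delta=0$ for all prices.

In particular, the events $\{X\in V_1(\psi)\}$ and $\{Y\in V'_1(\psi')\}$ are independent for all $\psi,\psi'$. They are all the lower orthant events of the vectors $(\langle X,g_j-g_1\rangle)_{j>1}$ and $(\langle Y,g'_l-g'_1\rangle)_{l>1}$. These vectors are therefore independent. By Assumption~\ref{asp}(i), so are $X$ and $Y$. This proves (i).

\textbf{Step VIII: power.} Let $N^*$ count the observations in the cells $V_j^*\times V_l'^*$, and let $p^*$ be the table of their probabilities. Lemma~\ref{lem:flow}, applied to the two empirical measures, bounds $|N-N^*|$ by a constant times the distance between the margins of $N^*$ and $(m,m')$. Since $N^*$ is multinomial, $\E_\P|N-np^*|^2\le Cn$. If $\phi_n<1$, then $|N-nw|\le C\sqrt n$. Chebyshev's inequality gives (iii). \qed

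\subsection{Proofs of Theorem~\ref{thm:char} and Corollary~\ref{cor:univ}}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Apply Theorem~\ref{thm:test} with $\alpha=1/2$, and set $W_n=\nu+2(\phi_n-\alpha)/\delta$. Then (i) holds, and $|W_n-\chi^2|\le2\epsilon$ when $\chi^2\le1/\epsilon$. Let $\epsilon$ decrease to zero slowly enough that $n$ stays above the corresponding threshold. Finally, if the two rank vectors are independent, then $N$ has its null law and $\E_\P W_n=\nu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
For each $i$ choose spanning sets of $k_i$ and $k_i+1$ points whose uniform measures converge, as $i\to\infty$, to the two spherical uniform laws. Take multiplicities as equal as possible. For fixed $i$, Assumption~\ref{asp} holds, and Theorem~\ref{thm:test} provides constants $n_{0,i}$ and $C_i\ge1$. Let $i=i(n)\to\infty$ so slowly that $n\ge n_{0,i}$ and $C_ik_i^4/n\to0$.

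Let $F_n$ and $F'_n$ map the population cells to their grid points. The laws of $(X,F_n(X))$ are tight and have cyclically monotone supports. This property passes to weak limits, and a coupling with this property is unique when its first marginal is absolutely continuous (McCann, 1995). Hence $F_n(X)$ converges in probability to the center-outward transform of $X$, and the same holds for $Y$.

These transforms are almost surely invertible, so they are dependent when $X$ and $Y$ are. Thus $\sum_e|p_e^*-w_e|$ stays bounded away from zero, and so does $k_i^2\Delta_*(\P)$. Theorem~\ref{thm:test}(iii) completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:rigid} and Corollary~\ref{cor:dcov}}

Assume $\E_0W=0$. Let $\tau(e_1,\dots,e_r)$ be the null expectation of $W$ given that the first $r$ observations fall in the cells $e_1,\dots,e_r$.

\textbf{Step I: oscillating alternatives.} Take $r\in\{2,3\}$ distinct rows $j_1,\dots,j_r$. Put $j_{r+1}=j_1$ and $\xi_a=g_{j_{a+1}}-g_{j_a}$. Let $f,f'$ be finite positive combinations of Gaussian densities, and let $b_a,b'_a$ be real, smooth and compactly supported. Consider
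\[
f(x)f'(y)+\theta_1b_1(x)b'_1(y)\sin\frac{\langle\xi_1,x\rangle}\varepsilon+\sum_{a=2}^r\theta_ab_a(x)b'_a(y)\cos\frac{\langle\xi_a,x\rangle}\varepsilon .
\]
For $\theta$ in a neighborhood of zero that does not depend on $\varepsilon$, this is a positive multiple of a density. The integral $\Upsilon_\varepsilon(\theta)$ of $W$ against its $n$-fold product is then nonnegative. It is a polynomial in $\theta$ without constant term.

For fixed $y_1,\dots,y_n$, the function $W$ is constant on the chambers of a finite arrangement of hyperplanes through the origin of $(\R^{d_1})^n$. Their normals have the form $(g_{J(i)}-g_{\tilde J(i)})_{i\le n}$, so the $n$ blocks of a normal sum to zero. For a Schwartz function $u$ and $\Xi\ne0$, one integration by parts and the Riemann--Lebesgue lemma give
\begin{equation}\label{eq:osc}
\frac1\varepsilon\int Wu\,e^{\mathrm i\langle\Xi,x\rangle/\varepsilon}dx\ \longrightarrow\ \frac{\mathrm i}{|\Xi|}\int_{\Xi^\perp}(W^+-W^-)\,u\qquad(\varepsilon\to0).
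\end{equation}
Here $W^+-W^-$ is the jump across $\Xi^\perp$. Therefore $\Upsilon_\varepsilon/\varepsilon$ converges to a polynomial that is nonnegative near zero.

This polynomial has no linear terms, because a single nonzero block does not sum to zero. It has no terms $\theta_a^2$ either: they involve only cosines of linear forms, and the limit in \eqref{eq:osc} is imaginary for real $u$. Nonnegativity forces the quadratic part to vanish, and then the cubic part. So the coefficient of $\theta_1\cdots\theta_r$ is zero. The only frequencies in that coefficient whose blocks sum to zero are $\pm\Xi$, with $\Xi=(\xi_1,\dots,\xi_r,0,\dots,0)$. Hence
\begin{equation}\label{eq:jump}
\int\!\!\int_{\Xi^\perp}(W^+-W^-)\prod_{a\le r}b_a(x_a)b'_a(y_a)\prod_{i>r}f(x_i)f'(y_i)=0 .
\end{equation}

\textbf{Step II: localization.} Give price zero to the rows $j_a$ and price one to the others. All Laguerre cells have nonempty interior, since the grid points are extreme. The $g_{j_a}$ are affinely independent, so near the origin there are points $x_a^0$ lying in exactly the two cells $j_a$ and $j_{a+1}$. Place the remaining points $x_i^0$ in the interiors of the cells so as to fill the multiplicities. Exactly two assignments are then optimal. One gives $a$ the row $j_a$ for all $a\le r$, and the other gives it $j_{a+1}$. Near $x^0$, the sign of $\langle\Xi,x\rangle$ decides between them. Likewise, choose $y^0$ with a unique optimal assignment, whose first $r$ columns are any feasible $l_1,\dots,l_r$.

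Polarize \eqref{eq:jump} separately in $f$ and in $f'$. Let the Gaussian factors concentrate at the $x^0_i$ and $y^0_i$, $i>r$, and let $b_a,b'_a$ be small bumps at $x^0_a,y^0_a$. Polarization averages over all pairings of the last $n-r$ points, so
\[
\tau\big((j_1,l_1),\dots,(j_r,l_r)\big)=\tau\big((j_2,l_1),\dots,(j_{r+1},l_r)\big).
\]
Conditioning on the row alone of one further observation does not change the law of the table. For $r=3$ we may therefore average out $l_3$. Writing $jl$ for $(j,l)$, the two cases give
\[
\tau(j_1l,j_2l')=\tau(j_2l,j_1l'),\qquad\tau(j_1l,j_2l')=\tau(j_2l,j_3l').
\]
Together with the same argument for columns, this shows that
\begin{equation}\label{eq:tau}
\tau(jl,j'l')\text{ depends only on }(l,l')\text{ when }j\ne j',\text{ and only on }(j,j')\text{ when }l\ne l'.
\end{equation}

\textbf{Step III: identification.} Consider a statistic $\sum_{i\ne i'}A_{ii'}B_{ii'}$. Suppose that $A_{ii'}$ is a symmetric function of $(J(i),J(i'))$ with $\sum_{i'\ne i}A_{ii'}=0$, and that $B$ has the same properties for $L$. Given $L(1)$ and $L(2)$, and for distinct $i,i'>2$, the entries $B_{1i}$ and $B_{2i}$ have mean $-B_{12}/(n-2)$, and $B_{ii'}$ has mean $2B_{12}/(n-2)_2$. For such a statistic, therefore,
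\begin{equation}\label{eq:AB}
\tau=\Big\{2+\frac4{n-2}+\frac4{(n-2)_2}\Big\}A_{12}B_{12}.
\end{equation}
The statistic $Q-\E_0Q$ has this form, with $A_{ii'}=\ind\{J(i)=J(i')\}/(m_{J(i)}-1)-1/(n-1)$ and the analogous $B$. It satisfies \eqref{eq:tau}, and its $\tau$ is nonzero when both the rows and the columns differ. By \eqref{eq:tau}, the $\tau$ of $W$ is constant in that case. After subtracting a multiple of $Q-\E_0Q$ from $W$, we may assume that this constant is zero.

For every row $j'$,
\[
\tau(jl)=\sum_{l'}\frac{m'_{l'}-\ind(l'=l)}{n-1}\,\tau(jl,j'l').
\]
Taking $j'\ne j$ gives $\tau(jl)=(m'_l-1)\tau(jl,j'l)/(n-1)$, which depends only on $l$. By symmetry $\tau(jl)$ depends only on $j$, so it is constant and hence zero. Thus $\tau(e,e')=0$ for $e\ne e'$, and the case $j'=j$ gives $\tau(e,e)=0$. So the modified $W$ is orthogonal to all $N_e$ and all $(N)_{e+e'}$. This proves Theorem~\ref{thm:rigid}. \qed

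\begin{proof}[Proof of Corollary~\ref{cor:dcov}]
The statistic is a positive multiple of $\sum_{i\ne i'}A_{ii'}B_{ii'}$, where $A$ and $B$ are the U-centered distance matrices (Sz\'ekely and Rizzo, 2014). Its null expectation is zero. U-centering does not change contrasts of the form $A_{13}+A_{24}-A_{12}-A_{34}$. Taking two observations from each of two columns shows that $B\ne0$. For four vertices of a convex polygon in cyclic order, the contrast is the sum of the diagonals minus the sum of two opposite sides, which is positive. So $A$ is not constant over pairs in distinct rows. By \eqref{eq:AB}, the necessary condition \eqref{eq:tau} fails. Some law therefore gives a negative expectation, and that law must be dependent.
\end{proof}

\section*{References}
{\small\parindent0pt\parskip3pt

Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. \emph{Bernoulli} 20, 1006--1028.

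Bergsma, W. and Dassios, A. (2026). Bergsma--Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds. arXiv:2609.06529.

Chan, T., Kr\'al', D., Noel, J., Pehova, Y., Sharifzadeh, M. and Volec, J. (2020). Characterization of quasirandom permutations by a pattern sum. \emph{Random Structures Algorithms} 57, 920--939.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 223--256.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc.} 118, 192--207.

Gr\"unewald, S. and Huang, L. (2026). Bergsma--Dassios sign covariance characterises independence for arbitrary real-valued bivariate laws. arXiv:2608.30331.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.

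Hoeffding, W. (1948). A non-parametric test of independence. \emph{Ann. Math. Statist.} 19, 546--557.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Kr\'al', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.} 23, 570--579.

Kraskov, A., St\"ogbauer, H. and Grassberger, P. (2004). Estimating mutual information. \emph{Phys. Rev. E} 69, 066138.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 165--179.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.

Ndiaye, E. (2025). Beyond uncertainty sets: leveraging optimal transport to extend conformal predictive distributions to multivariate settings. arXiv:2511.15146.

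Shapley, L. S. and Shubik, M. (1971). The assignment game I: the core. \emph{Internat. J. Game Theory} 1, 111--130.

Shi, H., Drton, M. and Han, F. (2022). Distribution-free consistent independence tests via center-outward ranks and signs. \emph{J. Amer. Statist. Assoc.} 117, 395--410.

Shi, H., Hallin, M., Drton, M. and Han, F. (2022). On universally consistent and fully distribution-free rank tests of vector independence. \emph{Ann. Statist.} 50, 1933--1959.

Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42, 2382--2412.

Weihs, L., Drton, M. and Meinshausen, N. (2018). Symmetric rank covariances: a generalized framework for nonparametric measures of dependence. \emph{Biometrika} 105, 547--562.

Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

Yanagimoto, T. (1970). On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.} 22, 57--63.
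}

\end{document}
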